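# Understanding Together: A Finitary Logic of Comparative Understanding and Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** "Perhaps I understand this better than you do." Two people may both think so, but if degrees of understanding are well ordered, it cannot be common knowledge between them that they do. We determine all such laws for Wei's comparative epistemic logic of understanding, extended with common knowledge and degrees for groups. With two or more agents the finite model property fails. With three or more, the usual axioms for common knowledge are incomplete, even together with Wei's infinitary rule. Our main theorem is that a finitary calculus based on ordinary induction on levels is sound and weakly complete, once the language admits free level variables and comparisons between different formulas. Satisfiability is decidable whenever derivability by modus ponens from the self-evident tautologies and finitely many premises is decidable. If that problem is in EXPTIME, satisfiability is EXPTIME-complete for two or more agents and levels written in unary. Adding "understands better by at least two levels" makes validity $\Pi^1_1$-hard for two or more agents.

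## 1 Introduction

*Which of us understands better why there are two tides a day?* Two colleagues who share a lecture course may be unsure. Each knows how good her own explanation is, and each may think it possible that the other's is worse. They may both know this, and know that they know it. But it cannot be common knowledge between them. If it were, we could pass from one possibility to the next and find a lower degree of understanding each time. Mutual modesty behaves differently. It can be common knowledge that each thinks the other might understand better, though only if infinitely many degrees are in play.

Wei's logic of understanding [14] measures degrees by natural numbers, with ideal understanding as their limit. The example shows that this choice has consequences for what a community can commonly know about itself, somewhat as a common prior does in Aumann's agreement theorem [2]. We ask what all these consequences are, and whether they have finite proofs.

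There are three obstacles. Wei's calculus for the full range of levels has a rule with infinitely many premises. The usual completeness proof for common knowledge builds a finite model, which mutual modesty does not have. Finally, we shall see that the induction axiom for common knowledge is too weak, because the language cannot state the invariants that it needs.

### 1.1 Background and Related Work

Xu, Wang and Studer [15] analyse knowing why as having one explanation that works throughout the agent's epistemic range. Wei [14] grades the explanations and adds a comparative connective. That paper proves strong completeness of an infinitary calculus $\mathsf{SCU}$ for the full language. For fragments with boundedly many levels it gives finitary calculi and, under an effectiveness assumption, decidability. It has no group operators. For ordinary common knowledge we refer to [11].

Logics that compare integer values along the paths of a model have been studied in verification and description logic. Decidability and complexity are known for linear time [5], branching time [4, 6] and $\mathcal{ALC}$ [12], as well as for related games [9]. Our model construction adapts two ideas from this work. For finitely presented structures, the only obstruction to integer values is an interval that shrinks forever [5, 12]. In its absence, values can be chosen step by step by leaving exponentially large gaps [9]. We track intervals with an appearance record in the style of [10].

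Those works provide decision procedures. We know of no earlier complete finitary axiomatization of a modal fixpoint logic with such comparisons over the natural numbers. The new step is to get from syntactic consistency to a winning strategy. Its use of strongly connected components is related to Ben-Amram's ranking functions [3] and to translations of circular proofs into inductive ones [13].

### 1.2 Framework and Contributions

We keep Wei's models and allow a group wherever Wei has an agent. For a group, knowledge is common knowledge, and understanding at a level is common knowledge that every member understands at that level. Call this language $\mathcal L$. A larger language $\mathcal L^+$ adds free variables for levels and comparisons between degrees for different formulas. It has no quantifiers.

There are four results.

1. With at least three agents, $\mathsf{SCU}$ and the standard principles of common knowledge are incomplete for $\mathcal L$ (Theorem 3.1).
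2. A finitary calculus $\mathsf{SCI}$ is sound and weakly complete for $\mathcal L^+$, whichever tautologies count as self-evident (Theorem 4.9). In particular it proves every validity of $\mathcal L$. This is the main result. A finitary calculus cannot be strongly complete, since Wei's language is already non-compact [14].
3. Satisfiability is decidable under an effectiveness assumption on the self-evident tautologies. It is EXPTIME-complete under an exponential-time version of that assumption, for at least two agents and unary levels (Theorem 4.10).
4. With at least two agents, adding "better by at least two levels" rules out every effective axiomatization (Theorem 2.6).

Section 2 gives the semantics, and Section 3 the incompleteness theorem and the calculus. Section 4 proves completeness and decidability.

## 2 Syntax and Semantics

Fix a countably infinite set $P$ of atoms and a nonempty countable set $I$ of agents. A *group* is a finite nonempty subset of $I$. We write $i$ for $\{i\}$ and $ab$ for $\{a,b\}$.

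**Definition 2.1 (Languages).** The language $\mathcal L$ is given by
$$\psi::=p\mid\neg\psi\mid(\psi\wedge\psi)\mid \mathsf K_G\psi\mid \mathsf U_G^\tau\psi\mid(G\succ H)\psi,$$
where $G,H$ are groups and $\tau\in\mathbb N^+\cup\{\omega\}$. Given countably infinitely many *level variables* $\alpha$, define *level terms* $t$, *magnitudes* $x$ and formulas $\varphi$ of $\mathcal L^+$ by
$$t::=0\mid\alpha\mid t+1,\qquad x::=t\mid\omega\mid \mathsf d_G\psi,\qquad \varphi::=\psi\mid x\le x\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid \mathsf K_G\varphi,$$
where $\psi\in\mathcal L$.

Thus what is understood is always a formula of $\mathcal L$ and contains no variable. Wei's full language is the part of $\mathcal L$ in which all groups are singletons. We identify numbers with numerals. We write $\varphi\to\chi$ for $\neg(\varphi\wedge\neg\chi)$, $\widehat{\mathsf K}_G$ for $\neg\mathsf K_G\neg$, $x<y$ for $\neg(y\le x)$, and $x=y$ for $x\le y\wedge y\le x$.

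Fix any set $\Lambda\subseteq\mathcal L$ of propositional tautologies, regarded as self-evident. Let $\mathrm{Cl}(X)$ be the closure of $\Lambda\cup X$ under modus ponens.

**Definition 2.2 (Models [14]).** A *model* is a tuple $(W,\{R_i\},V,E,\mathrm{gr},\{\mathcal E_i\})$ with the following properties.

- $(W,\{R_i\},V)$ is an epistemic model, so each $R_i$ is an equivalence relation.
- $E$ is a set of explanations that contains $c$ and is closed under $\cdot$, $+$ and $!$.
- $\mathrm{gr}:E\to\mathbb N$ has $\mathrm{gr}(c)=1$. If $m=\min\{\mathrm{gr}(e),\mathrm{gr}(e')\}$, then $\mathrm{gr}(e\cdot e')\ge m$ and $\mathrm{gr}(e+e')\le\max\{m-1,0\}$. The grade of $!e$ is $0$ if $\mathrm{gr}(e)=0$, and $2$ otherwise.
- Each $\mathcal E_i:E\times\mathcal L\to 2^W$ satisfies
$$\mathcal E_i(e,\chi\to\psi)\cap\mathcal E_i(e',\chi)\subseteq\mathcal E_i(e\cdot e',\psi),\qquad \mathcal E_i(e,\psi)\cup\mathcal E_i(e',\psi)\subseteq\mathcal E_i(e+e',\psi),$$
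$$\mathcal E_i(e,\mathsf K_i\psi)\subseteq\mathcal E_i(!e,\mathsf K_i\psi),\qquad \mathcal E_i(c,\psi)=W\ \text{ for }\psi\in\Lambda.$$

**Definition 2.3 (Truth conditions).** Let $R_G$ be the transitive closure of $\bigcup_{i\in G}R_i$. Put $\deg_i(w,\psi)=0$ if $\psi$ fails somewhere in $R_i(w)$, and otherwise
$$\deg_i(w,\psi)=\sup\bigl(\{\mathrm{gr}(e)\mid R_i(w)\subseteq\mathcal E_i(e,\psi)\}\cup\{0\}\bigr).$$
Put $\deg_G(w,\psi)=\min\{\deg_i(v,\psi)\mid i\in G,\ v\in R_G(w)\}$. Under an assignment of natural numbers to the variables, level terms and $\omega$ have their usual values, and $\mathsf d_G\psi$ has value $\deg_G(w,\psi)$ at $w$. Atoms and Boolean connectives are standard, and:

| Formula | True at $w$ iff |
|---|---|
| $\mathsf K_G\varphi$ | $\varphi$ is true throughout $R_G(w)$ |
| $\mathsf U_G^\tau\psi$ | $\deg_G(w,\psi)\ge\tau$ |
| $(G\succ H)\psi$ | $\deg_G(w,\psi)>\deg_H(w,\psi)$ and $\mathsf K_H\psi$ is true at $w$ |
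| $x\le y$ | the value of $x$ at $w$ is at most that of $y$ |

A formula is *valid* if it is true at all worlds of all models under all assignments.

For singletons these are Wei's clauses. We will build all our models by prescribing degrees. Let $\Psi\subseteq\mathcal L$ be finite and closed under subformulas. An *$i$-profile* on $\Psi$ is a map $f:\Psi\to\mathbb N\cup\{\omega\}$ such that, for formulas in $\Psi$:

- (P1) $f(\psi)\ge\min\{f(\chi\to\psi),f(\chi)\}$;
- (P2) $f(\psi)\ge1$ whenever $\psi\in\mathrm{Cl}(\{\chi\mid f(\chi)\ge1\})$;
- (P3) $f(\mathsf K_i\chi)\ge1$ implies $f(\mathsf K_i\chi)\ge2$.

Extend $f$ to $f^*$ on $\mathcal L$ as follows. Let $D=\mathrm{Cl}(\{\chi\mid f(\chi)\ge1\})$. A formula outside $\Psi$ gets value $0$ if it is not in $D$, value $2$ if it is in $D$ and has the form $\mathsf K_i\chi$, and value $1$ otherwise.

**Lemma 2.4 (Realization).** *Suppose that, for every $i$, each $R_i$-class of an epistemic model is given an $i$-profile on $\Psi$. The epistemic model expands to a model in which $\deg_i(w,\psi)=f^*(\psi)$ whenever $\mathsf K_i\psi$ is true at $w$, where $f$ is the profile of $R_i(w)$.*

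*Proof.* Let $E$ be freely generated by $c,e_1,e_2,\dots$, with $\mathrm{gr}(e_n)=n$. Give products the minimum of the two grades and sums grade $0$. Grade $c$ and $!e$ as required. Put $w\in\mathcal E_i(e,\psi)$ iff $\mathrm{gr}(e)\le f^*(\psi)$.

Each set $\{\psi\mid f^*(\psi)\ge n\}$ is closed under modus ponens. For $n=0$ it is $\mathcal L$, and for $n=1$ it is $D$ by (P2). For $n\ge2$ its implications lie in $\Psi$, so (P1) applies. This gives the condition on products. The other conditions hold because sums have grade $0$, $f^*(\mathsf K_i\chi)$ is never $1$, and $\Lambda\subseteq D$. Every finite grade occurs, so the degrees are as stated. ∎

Agents left unmentioned in a construction receive the identity relation and the constant profile $\omega$.

Several examples use the *chain* for two agents $a,b$. Its worlds are the natural numbers. Its cells are $C_0=\{0\}$ and $C_n=\{n-1,n\}$ for $n\ge1$. The even cells are the $R_a$-classes and the odd cells are the $R_b$-classes. We call the corresponding agent the *owner* of the cell. World $n$ lies in $C_n$ and $C_{n+1}$.

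**Proposition 2.5.** *Let $a\ne b$. The formula $\mathsf K_{ab}(\widehat{\mathsf K}_a(a\succ b)p\wedge\widehat{\mathsf K}_b(b\succ a)p)$ is unsatisfiable. The formula $\mathsf K_{ab}(\widehat{\mathsf K}_a(b\succ a)p\wedge\widehat{\mathsf K}_b(a\succ b)p)$ is satisfiable, but only with infinitely many worlds.*

*Proof.* Consider the degrees of $a$ and $b$ for $p$ on an $R_{ab}$-class. The first formula implies that there is no least one, and the second that there is no greatest one. To satisfy the second, make $p$ true throughout the chain and give the owner of $C_n$ degree $n+1$. ∎

Our languages compare degrees but cannot measure the difference between them. This restriction matters. Let $(i\gg j)p$ be a new formula, true at $w$ iff $(i\succ j)p$ is true there and $\deg_i(w,p)\ge\deg_j(w,p)+2$.

**Theorem 2.6.** *Suppose $|I|\ge2$. If formulas $(i\gg j)p$ are added to $\mathcal L$ and may occur under Boolean connectives and $\mathsf K_G$, then validity is $\Pi^1_1$-hard.*

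*Proof.* Consider nondeterministic two-counter machines started in control state $q_0$ with empty counters. Whether such a machine has a computation that visits $q_0$ infinitely often is $\Sigma^1_1$-hard [1].

An agent's degrees for $p_1,p_2$ will be the counters, and her degree for $p_0$ will be a clock. Take atoms $s_{i,q}$ for $i\in\{a,b\}$ and control states $q$, and let $j$ be the agent other than $i$. For a transition $\rho$ from $q$ to $q'$, let $\mathit{step}_{i,\rho}$ be the conjunction of:

- $s_{j,q'}$, and also $(i\succ j)p_0$ if $q'\ne q_0$;
- $\neg\mathsf U_i^1p_m$ or $\mathsf U_i^1p_m$, if $\rho$ requires counter $m$ to be zero or nonzero, respectively;
- $(j\succ i)p_m\wedge\neg(j\gg i)p_m$ if $\rho$ increments counter $m$, and the same with $i,j$ exchanged if it decrements it;
- $\neg(i\succ j)p_m\wedge\neg(j\succ i)p_m$ if it leaves counter $m$ unchanged.

Consider
$$s_{a,q_0}\wedge\neg\mathsf U^1_ap_1\wedge\neg\mathsf U^1_ap_2\wedge\mathsf K_{ab}\Bigl(p_0\wedge p_1\wedge p_2\wedge\bigwedge_{i,q}\bigl(s_{i,q}\to\widehat{\mathsf K}_i\bigvee_{\rho\text{ from }q}\mathit{step}_{i,\rho}\bigr)\Bigr).$$
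In a model of this formula, successive witnesses for $\widehat{\mathsf K}_a$ and $\widehat{\mathsf K}_b$ give an infinite computation. It visits $q_0$ infinitely often, since otherwise the clock would descend forever.

Conversely, take such a computation and make $p_0,p_1,p_2$ true throughout the chain. Give the owner of $C_n$ the counters of configuration $n$, and as clock the number of steps to the next later visit to $q_0$. Any values on these three atoms form a profile. Make $s_{j,q}$ true at $n$ when $j$ owns $C_{n+1}$ and $q$ is the state of configuration $n+1$. Also make $s_{a,q_0}$ true at $0$. The formula then holds at $0$. ∎

## 3 Axiomatization

The standard axiomatization of common knowledge rests on the schema
$$(\mathtt{CIND})\qquad \mathsf K_G\Bigl(\varphi\to\bigwedge_{i\in G}\mathsf K_i\varphi\Bigr)\to(\varphi\to\mathsf K_G\varphi).$$
We first show that its instances in $\mathcal L$ do not suffice.

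A *pseudo-model* is a model together with equivalence relations $R_G$ such that $R_{\{i\}}=R_i$ and $R_H\subseteq R_G$ for $H\subseteq G$. Truth is defined with these relations in place of the transitive closures. Lemma 2.4 holds for pseudo-models with the same proof.

Let $\mathsf{SCU}^{\mathsf C}$ have as axioms all $\mathcal L$-formulas valid in pseudo-models and all $\mathcal L$-instances of $(\mathtt{CIND})$. Its rules are modus ponens, necessitation and Wei's $\omega$-rule. The last takes the premises
$$\chi\to\mathsf K_{j_1}(\theta_1\to\cdots\mathsf K_{j_m}(\theta_m\to\mathsf U_i^n\psi)\cdots)\qquad(n\ge1)$$
to the same formula with $\omega$ for $n$. This system contains $\mathsf{SCU}$ and the usual logic of common knowledge.

**Theorem 3.1.** *If $|I|\ge3$, some valid $\mathcal L$-formula is not provable in $\mathsf{SCU}^{\mathsf C}$.*

*Proof.* Take distinct agents $a,b,o$. For $i\in\{a,b\}$ put
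$$\begin{aligned}
\mathit{bench}&=p\wedge q\wedge\mathsf U_o^\omega(p\to q)\wedge\mathsf U_o^\omega(q\to p),\\
\mathit{eq}&=\neg(a\succ b)p\wedge\neg(b\succ a)p\wedge\neg(a\succ b)q\wedge\neg(b\succ a)q,\\
\mathit{up}_i&=(o\succ i)p\wedge(i\succ o)q,\qquad \mathit{dn}_i=(i\succ o)p\wedge(o\succ i)q.
\end{aligned}$$
Let $\zeta$ be
$$\mathit{up}_a\wedge\mathsf K_{ab}\bigl(\mathit{bench}\wedge(\mathit{eq}\vee(\mathit{up}_a\wedge\mathit{up}_b)\vee(\mathit{dn}_a\wedge\mathit{dn}_b))\bigr)\to\mathsf K_{ab}\neg\mathit{dn}_a.$$

*The formula is valid.* Suppose its antecedent holds at $w$. Throughout $R_{ab}(w)$, agent $o$ has equal degrees for $p$ and $q$. So $\mathit{up}_i$ implies $\mathsf d_ip<\mathsf d_iq$ there, and $\mathit{dn}_i$ implies the reverse inequality. As $a$ and $b$ know $p$ and $q$, the formula $\mathit{eq}$ says that their degrees agree. Hence $\mathsf d_ap<\mathsf d_aq$ and $\mathsf d_bp<\mathsf d_bq$ are equivalent throughout $R_{ab}(w)$. The first is preserved along $R_a$ and the second along $R_b$. Both hold at $w$, so both hold throughout $R_{ab}(w)$. This excludes $\mathit{dn}_a$.

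*A pseudo-model refutes it.* Take two copies of the chain, with worlds $(n,0)$ and $(n,1)$. Make exactly $p,q$ true at every world. Let $R_G$ be universal if $a,b\in G$, and the usual relation otherwise.

Put $h(n)=\lfloor\sqrt n\rfloor+1$. Define profiles on the subformulas of $p\to q$ and $q\to p$, giving the false ones value $0$.

- The owner of $C_n$ gives both implications value $1$. She gives $(p,q)$ the values $(h(n),h(n)+3)$ in copy $0$ and $(h(n)+3,h(n))$ in copy $1$.
- Every other agent has the identity relation and gives both implications value $\omega$. At $(n,0)$ and $(n,1)$, she gives $p$ and $q$ the value $h(n)+2$ if $h(n+1)>h(n)$, and $\omega$ otherwise.

Conditions (P1) and (P3) are immediate, and (P2) holds because $\Lambda$ consists of tautologies. Apply Lemma 2.4. Then $\mathit{bench}$ holds everywhere. If $h(n+1)=h(n)$, then $\mathit{eq}$ holds at $(n,0)$ and $(n,1)$. Otherwise $\mathit{up}_a\wedge\mathit{up}_b$ holds at $(n,0)$ and $\mathit{dn}_a\wedge\mathit{dn}_b$ at $(n,1)$. The latter case includes $n=0$, so $\zeta$ fails at $(0,0)$.

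*No formula separates the copies.* Call $n$ *$\ell$-deep* if $n\ge\ell$ and $h$ is constant on $[n-\ell,n+\ell]$ with value above $\ell$. Such numbers exist for every $\ell$. If $n$ is $(\ell+1)$-deep, then $n$ and its neighbours are $\ell$-deep. We show by induction that for every $\theta\in\mathcal L$ there is an $\ell$ such that $(n,0)$ and $(n,1)$ agree on $\theta$ for all $\ell$-deep $n$.

Atoms and Boolean cases are clear. Suppose $\ell$ works for $\psi$. Then $\ell+1$ works for every $\mathsf K_G\psi$. Indeed, $R_G$ is either universal, or moves at most one step and does so alike in both copies. For $\mathsf U_G^\tau\psi$ and $(G\succ H)\psi$ there are two cases.

- Suppose $\psi\notin\{p,q\}$. The values $f^*(\psi)$ agree between the copies. So individual degrees for $\psi$ agree at $(\ell+1)$-deep numbers, and group degrees agree at $(\ell+2)$-deep numbers.
- Suppose $\psi\in\{p,q\}$ and $n$ is $2$-deep. In either copy, the degree of $G$ is $1$ if $G$ contains both $a$ and $b$, and $\omega$ if it contains neither. All remaining groups have the same degree, which is $h(n)$ or $h(n)+3$. So the copies agree on all comparisons and on $\mathsf U_G^\omega\psi$. They agree on $\mathsf U_G^m\psi$ once $h(n)\ge m$.

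This completes the induction. If $a,b\in G$ and the antecedent of $(\mathtt{CIND})$ holds anywhere, the truth set of $\varphi$ is a union of copies. By what we just proved, it is empty or everything, so the instance holds. For the other groups, $(\mathtt{CIND})$ holds because $R_G$ is standard. All rules preserve truth throughout the pseudo-model, so $\zeta$ is not provable. ∎

The missing invariant is $\mathsf d_ap<\mathsf d_aq$. It compares understanding of two different formulas, although $\zeta$ itself makes no such comparison. Our calculus therefore works in $\mathcal L^+$.

Call a magnitude *$G$-rigid* if it is a level term, $\omega$, or $\mathsf d_H\psi$ with $G\subseteq H$. Put $\mu_{G,\psi}=\mathsf K_G\bigwedge_{i\in G}(\mathsf d_G\psi<\mathsf d_i\psi)$.

**Definition 3.2 (The calculus $\mathsf{SCI}$).** The axioms are all $\mathcal L^+$-instances of propositional tautologies, of the S5 axioms for each $\mathsf K_G$, of $(\mathtt{CIND})$, and of the following schemas.

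| Name | Schema |
|---|---|
| $\mathtt{MON}$ | $\mathsf K_G\varphi\to\mathsf K_H\varphi$, for $H\subseteq G$ |
| $\mathtt{LIN}$ | $(x\le y\vee y\le x)\wedge(x\le y\wedge y\le z\to x\le z)\wedge 0\le x\wedge x\le\omega$ |
| $\mathtt{SUC}$ | $t<\omega\wedge(t<x\leftrightarrow t+1\le x)$ |
| $\mathtt{RIG}$ | $x\le y\to\mathsf K_G(x\le y)$, for $G$-rigid $x,y$ |
| $\mathtt{DEFU}$ | $\mathsf U_G^\tau\psi\leftrightarrow\tau\le\mathsf d_G\psi$ |
| $\mathtt{DEFC}$ | $(G\succ H)\psi\leftrightarrow(\mathsf d_H\psi<\mathsf d_G\psi\wedge\mathsf K_H\psi)$ |
| $\mathtt{GRP}$ | $\mathsf d_G\psi\le\mathsf d_i\psi\wedge\neg\mu_{G,\psi}$, for $i\in G$ |
| $\mathtt{DISTU}$ | $\mathsf d_i(\chi\to\psi)\le\mathsf d_i\psi\vee\mathsf d_i\chi\le\mathsf d_i\psi$ |
| $\mathtt{UYK}$ | $1\le\mathsf d_G\psi\to\mathsf K_G\psi$ |
| $\mathtt{KYU}$ | $1\le\mathsf d_i\mathsf K_i\psi\to2\le\mathsf d_i\mathsf K_i\psi$ |
| $\mathtt{NE}$ | $1\le\mathsf d_i\psi$, for $\psi\in\Lambda$ |

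The rules are modus ponens, necessitation for each $\mathsf K_G$, and
$$(\mathtt{IND})\ \frac{\varphi\to\varphi[\alpha+1/\alpha]}{\varphi[0/\alpha]\to\varphi[t/\alpha]}\qquad\qquad(\mathtt{GEN})\ \frac{\varphi\to\alpha\le x}{\varphi\to\omega\le x},$$
where in $(\mathtt{GEN})$ the variable $\alpha$ occurs in neither $\varphi$ nor $x$. Rules apply only to theorems. A set is *consistent* if no finite conjunction of its members is refutable.

The last four schemas restate principles of [14]. To see the two rules at work, let $\chi$ be the first formula of Proposition 2.5, and put
$$\eta(\alpha)=\chi\wedge\mathsf K_{ab}(\alpha\le\mathsf d_ap\wedge\alpha\le\mathsf d_bp).$$
If $a$ considers $\alpha\le\mathsf d_bp<\mathsf d_ap$ possible, then $\alpha+1\le\mathsf d_ap$ by $(\mathtt{SUC})$ and $(\mathtt{RIG})$. The same holds for $b$, so $\vdash\eta(\alpha)\to\eta(\alpha+1)$. Now $(\mathtt{IND})$ gives $\vdash\chi\to\eta(\alpha)$, and $(\mathtt{GEN})$ gives $\vdash\chi\to\omega\le\mathsf d_bp$. As $\chi$ implies both $\mathsf K_a\chi$ and $\widehat{\mathsf K}_a(a\succ b)p$, we obtain $\vdash\neg\chi$.

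**Theorem 3.3 (Soundness).** *Every theorem of $\mathsf{SCI}$ is valid.*

*Proof.* The modal axioms, the order axioms, $(\mathtt{DEFU})$, $(\mathtt{DEFC})$ and $(\mathtt{UYK})$ follow directly from the semantics. Axiom $(\mathtt{RIG})$ holds because $\deg_H$ is constant on $R_H$-classes. Axiom $(\mathtt{GRP})$ says that the minimum defining $\deg_G$ is a lower bound and is attained. Axioms $(\mathtt{DISTU})$, $(\mathtt{KYU})$ and $(\mathtt{NE})$ follow from the conditions on $\cdot$, $!$ and $c$, respectively.

Variables occur only in level terms, so substituting a term amounts to changing the assignment. Hence $(\mathtt{IND})$ is induction on $\mathbb N$. For $(\mathtt{GEN})$, a value that is at least every natural number is $\omega$. ∎

## 4 Completeness and Decidability

We associate with each formula a finite game between two players, Builder and Refuter. We show that a win for Builder yields a model, and then that Builder wins whenever the formula is consistent.

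Fix $\varphi_0\in\mathcal L^+$ and the following finite sets.

- $A$ is the set of agents in $\varphi_0$, or any singleton if there are none.
- $\mathcal G$ consists of the groups in $\varphi_0$ and the singletons from $A$.
- $\Psi$ consists of the $\mathcal L$-formulas occurring in $\varphi_0$, including those inside magnitudes.
- $T$ consists of the numeral $2$, the level terms and finite superscripts in $\varphi_0$, and all their subterms.
- The *registers* are $\omega$, the members of $T$, and the $\mathsf d_G\psi$ with $G\in\mathcal G$ and $\psi\in\Psi$. Let $k$ be their number.
- $\Phi$ is the least subformula-closed set containing $\varphi_0$, all $x\le y$ for registers $x,y$, and all $\mathsf K_G\psi$ and $\mu_{G,\psi}$ with $G\in\mathcal G$ and $\psi\in\Psi$.

With unary numerals, $k$ and $|\Phi|$ are polynomial in the length of $\varphi_0$.

**Definition 4.1 (States).** Let $O$ be a linear order with a least element, and add a top element $\omega$. A *state over $O$* is a pair $\sigma=(X,\nu)$, where $X\subseteq\Phi$ and $\nu$ maps registers to $O\cup\{\omega\}$, satisfying the following for formulas in $\Phi$.

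- (S1) $\nu(0)=\min O$, $\nu(\omega)=\omega$, and $\nu(t)\in O$ for $t\in T$. If $t+1\in T$, then $\nu(t+1)$ is the least value of $\nu$ above $\nu(t)$.
- (S2) Membership in $X$ respects $\neg$ and $\wedge$. If $\mathsf K_G\chi\in X$, then $\chi\in X$. No $\mu_{G,\psi}$ is in $X$.
- (S3) $x\le y\in X$ iff $\nu(x)\le\nu(y)$. Membership of $\mathsf U_G^\tau\psi$ and $(G\succ H)\psi$ is as prescribed by $(\mathtt{DEFU})$ and $(\mathtt{DEFC})$.
- (S4) $\nu(\mathsf d_G\psi)\le\nu(\mathsf d_i\psi)$ for $i\in G$. If $\nu(\mathsf d_G\psi)\ge\nu(1)$, then $\mathsf K_G\psi\in X$.
- (S5) For $i\in A$, the map $\psi\mapsto\nu(\mathsf d_i\psi)$ satisfies (P1)–(P3), with $\nu(1),\nu(2)$ in place of $1,2$.

We call $X$ the *type* of $\sigma$. It determines the relative order of the values. A *demand* of $X$ is a formula $\mathsf K_G\chi\in\Phi\setminus X$ with $\chi\in X$.

For states over the same order, write $\sigma\sim_i\sigma'$ if they agree on the values of all $i$-rigid registers and on all $\mathsf K_G\chi\in\Phi$ with $i\in G$. The *pattern* of the pair consists of the two types and the relative order of all $2k$ values.

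An *interval* of $\sigma$ is $[l,u]$, where $l<u<\omega$ are values of $\nu$. There are at most $k^2$ of them. If an interval $J$ of $\sigma$ contains an interval of $\sigma'$, it contains a largest one, called the *trace* of $J$.

A *queue* for $\sigma$ lists all its intervals without repetition. It is updated to a queue for $\sigma'$ in three steps:

1. Replace each entry by its trace, removing entries that have none.
2. Remove all but the first copy of each repeated entry.
3. Append the missing intervals of $\sigma'$ in lexicographic order.

The update *keeps* $r$ if the old queue has at least $r$ entries and none of the first $r$ is removed. The new $r$th entry is then the trace of the old one. The update *shrinks* $r$ if it keeps $r$ and that trace is strictly smaller.

We record intervals by the ranks of their endpoints among the values of the state. Queues can then be attached to types, and the update depends only on the pattern.

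**Definition 4.2 (The game).** A *position* is a type with a queue. Builder opens with a position whose type contains $\varphi_0$, and loses if there is none. At a position whose type $X$ has no demand, she wins. Otherwise the following *round* is played.

1. Refuter chooses a demand $\mathsf K_G\chi$ of $X$.
2. Builder chooses $i\in G$ and the pattern of some pair $\sigma\sim_i\sigma'$, over any order, with $\sigma$ of type $X$.
3. Play moves to the type of $\sigma'$ with the updated queue.

Refuter wins an infinite play iff one of the following holds.

- (R1) From some round on, he always chooses the same demand.
- (R2) For some $r$, all but finitely many rounds keep $r$, and infinitely many shrink $r$.

This is a Rabin condition with at most $|\Phi|+k^2$ pairs. We use the following standard results.

**Fact 4.3 [7, 8].** *Consider a game on a finite graph of size $n$. Suppose one player's winning condition is a disjunction of $p$ conditions of the form "edges in one set occur finitely often and edges in another infinitely often". Then one of the players has a winning strategy with $2^{O(p^2)}$ memory states, and the winner can be computed in time $(np)^{O(p)}$.*

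A finite-memory winning strategy has a finite *strategy graph*. Its nodes are the reachable pairs of a position and a memory state. Its edges are the rounds that follow the strategy. Conditions (R1) and (R2) ignore finite prefixes, so every infinite path in this graph is won by the owner of the strategy.

Suppose first that Builder wins, and fix her strategy graph. Form the *interval graph* on the pairs $(v,J)$, where $v$ is a node and $J$ an interval at $v$. Each edge $v\to v'$ whose pattern has $J'\subseteq J$ gives an edge $(v,J)\to(v',J')$. Call this edge *strict* if the inclusion is proper.

**Lemma 4.4.** *No closed walk in the interval graph contains a strict edge.*

*Proof.* Otherwise repeat the walk forever. By density, its patterns can be realized successively by states $\sigma_0,\sigma_1,\dots$ over $\mathbb Q_{\ge0}$. We obtain intervals $J_0\supseteq J_1\supseteq\cdots$ of these states, with infinitely many proper inclusions.

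Fix $n$ and follow $J_n$ through its successive traces. By induction, the trace at each time $s\ge n$ exists and contains $J_s$. Its index in the queue never increases, so it is eventually some constant $r$. From then on every round keeps $r$, since removing any of the first $r$ entries would lower the index.

Builder wins the play, so only finitely many rounds shrink $r$. The traces are therefore eventually equal to a fixed interval $J_n^\infty\subseteq J_n$. For all large $s$, this is an interval of $\sigma_s$ containing $J_s$.

It follows that $J_{n'}\subsetneq J_n^\infty$ for some $n'$, and so $J_{n'}^\infty\subsetneq J_n^\infty$. Repeating this gives $k^2+1$ distinct intervals, all belonging to $\sigma_s$ for large $s$. This is impossible. ∎

**Lemma 4.5.** *If Builder wins, then $\varphi_0$ is satisfiable.*

*Proof.* Let $B$ be the number of vertices of the interval graph. Let $\mathrm{ht}(v,J)$ be the largest number of strict edges on a walk from $(v,J)$. By Lemma 4.4, this exists and is at most $B$. Put $M=2k$. Let $W$ be the tree of finite paths in the strategy graph from its opening node.

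*Choosing values.* We assign to each $w\in W$ a state $(X_w,\nu_w)$ over $\mathbb N$, realizing the patterns on the edges. We maintain the following invariant: if $w$ ends at $v$, every interval $J$ at $w$ has length
$$|J|\ge M^{\mathrm{ht}(v,J)+1}.$$
At the root, use consecutive multiples of $M^{B+1}$, starting from $0$, as the finite values.

Suppose the values at $w$ are chosen, and consider an edge $v\to v'$. Its pattern makes each new finite value equal to an old one, or puts it in a gap between consecutive old finite values, or puts it above them all.

A gap has length $g\ge M$ and receives fewer than $k$ new values. Place them so that every resulting piece has length at least $\lfloor g/k\rfloor\ge g/M$. Place the values above the old maximum at successive distances $M^{B+1}$.

Let $J'$ be a new interval. If its right end is above the old maximum, then $|J'|\ge M^{B+1}$ and the invariant holds. Otherwise let $J$ be the least old interval containing $J'$. It exists because $0$ is an old value.

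- If $J'=J$, then $\mathrm{ht}(v',J')\le\mathrm{ht}(v,J)$, and the invariant is inherited.
- If $J'\subsetneq J$, then $\mathrm{ht}(v',J')<\mathrm{ht}(v,J)$. By minimality of $J$, the interval $J'$ contains a piece of every old gap in $J$. So $|J'|\ge|J|/M$, which gives the invariant.

All the states agree on $T$. By (S1), no value of any state lies strictly between the values of $t$ and $t+1$, for $t+1\in T$. Delete those numbers from $\mathbb N$ and renumber the rest in order. Now $\nu_w(t+1)=\nu_w(t)+1$. So $\nu_w$ gives each term in $T$ its true value under the assignment $\alpha\mapsto\nu_w(\alpha)$, which does not depend on $w$.

*The model.* Let $R_i$ be the least equivalence relation linking each path to its extensions by one round in which Builder chooses $i$. Let $V(p)=\{w\mid p\in X_w\}$. For $i\in A$, the map $\psi\mapsto\nu_w(\mathsf d_i\psi)$ is a profile that depends only on $R_i(w)$. Apply Lemma 2.4.

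For $\mathsf K_G\chi\in\Phi$ we have
$$\mathsf K_G\chi\in X_w\quad\text{iff}\quad\chi\in X_{w'}\text{ for all }w'\in R_G(w).\tag{1}$$
The direction from left to right follows from the definition of $\sim_i$ and (S2). Suppose the right side holds and the left side fails. Then $\mathsf K_G\chi$ is a demand throughout $R_G(w)$. Refuter can choose it forever from $w$ and win by (R1), a contradiction.

*Truth.* We prove by induction that each $\theta\in\Phi$ is true at $w$ iff $\theta\in X_w$. First note that this claim for $\psi\in\Psi$ implies
$$\deg_G(w,\psi)=\nu_w(\mathsf d_G\psi)\qquad(G\in\mathcal G).\tag{2}$$
Take $G=\{i\}$. If $\mathsf K_i\psi$ is true at $w$, then (2) is Lemma 2.4. Otherwise both sides are $0$, by (1) and (S4).

For general $G$, the right side of (2) is constant on $R_G(w)$. By (S4) it is a lower bound for the members' degrees there. It is attained, by (1) applied to $\mu_{G,\psi}\notin X_w$. This proves (2).

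In the induction, atoms and Boolean cases are immediate, and the case $\mathsf K_G\chi$ follows from (1). The cases $\mathsf U_G^\tau\psi$, $(G\succ H)\psi$ and $x\le y$ follow from (S3), (1), and (2) for shorter formulas. Hence $\varphi_0$ is true at the root. ∎

We turn to the other direction. A consistent formula need not come with levels ordered like $\mathbb N$. We construct states over a possibly nonstandard order, and show that definable sets of them have enough extreme values to defeat Refuter.

**Lemma 4.6 (Witnesses).** *If $\varphi_0$ is consistent, it belongs to a maximal consistent set $\Gamma$ with the following properties, for all formulas $\eta(\alpha),\theta$, level terms $t$ and magnitudes $x$.*

- (W1) *If $\eta(0)\wedge\neg\eta(t)\in\Gamma$, then $\eta(\beta)\wedge\neg\eta(\beta+1)\in\Gamma$ for some variable $\beta$.*
- (W2) *If $\widehat{\mathsf K}_A(\theta\wedge x<\omega)\in\Gamma$, then $\widehat{\mathsf K}_A(\theta\wedge x<\beta)\in\Gamma$ for some variable $\beta$.*

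*Proof.* Enumerate these countably many requirements. Starting from $\varphi_0$, add for each one the implication from its hypothesis to its conclusion, with a fresh variable $\beta$.

Let $\delta$ be the consistent conjunction built so far, and suppose the next addition is inconsistent. Then $\delta$ provably implies both the hypothesis and the negation of the conclusion.

For (W1), this gives $\vdash\delta\wedge\eta(\beta)\to\delta\wedge\eta(\beta+1)$. By $(\mathtt{IND})$, $\vdash\delta\wedge\eta(0)\to\eta(t)$. So $\delta$ is inconsistent.

For (W2), it gives $\vdash\delta\to\mathsf K_A(\theta\to\beta\le x)$. By S5, $\vdash\widehat{\mathsf K}_A\delta\wedge\theta\to\beta\le x$. Rule $(\mathtt{GEN})$ replaces $\beta$ by $\omega$, and S5 then gives $\vdash\delta\to\mathsf K_A(\theta\to\omega\le x)$. Again $\delta$ is inconsistent.

Thus every stage is consistent. Extend the union to a maximal consistent set. ∎

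Fix such a $\Gamma$. Let $\Omega$ consist of the maximal consistent sets that include $\{\theta\mid\mathsf K_A\theta\in\Gamma\}$. By the usual S5 argument, $\Gamma\in\Omega$, and a member of $\Omega$ contains $\mathsf K_A\theta$ iff all members contain $\theta$. Call a formula *realized* if it belongs to some member.

By $(\mathtt{RIG})$, all members of $\Omega$ contain the same inequalities between level terms. Let $O$ be the resulting linear order of level terms modulo equality.

Let $S$ consist of those $\Delta\in\Omega$ that *name* every register $x$, meaning that they contain $x=\omega$ or $x=t$ for some level term $t$. The names define a map $\nu_\Delta$ from registers to $O\cup\{\omega\}$.

The pair $(\Delta\cap\Phi,\nu_\Delta)$ is a state over $O$. Conditions (S1)–(S4), (P1) and (P3) follow directly from the axioms. For (P2), the set $\{\psi\mid 1\le\mathsf d_i\psi\in\Delta\}$ contains $\Lambda$ by $(\mathtt{NE})$ and is closed under modus ponens by $(\mathtt{DISTU})$.

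Write $\Delta\sim_i\Delta'$ if the corresponding states are so related. Put $[\theta]=\{\Delta\in S\mid\theta\in\Delta\}$.

**Lemma 4.7.** *Let $\theta\in\mathcal L^+$ and let $x$ be a magnitude.*

(a) *If $\theta\wedge x<\omega$ is realized, there is a level term $t$ such that $\theta\wedge x=t$ is realized and $\theta\wedge x<t$ is not.*

(b) *Suppose $\theta$ is realized and $\theta\wedge s<x$ is not, for some level term $s$. Then there is a level term $t$ such that $\theta\wedge x=t$ is realized and $\theta\wedge t<x$ is not.*

(c) *If $\theta$ is realized, then $[\theta]\ne\emptyset$.*

(d) *Let $G\in\mathcal G$. If $[\theta]$ is closed under $\sim_i$ for all $i\in G$, and $[\theta]\subseteq[\chi]$, then $[\theta]\subseteq[\mathsf K_G\chi]$.*

*Proof.* Choose $\alpha$ not occurring in $\theta$ or $x$.

(a) Let $\eta(\alpha)=\mathsf K_A(\theta\to\alpha\le x)$. Then $\eta(0)\in\Gamma$, and (W2) gives a variable $\gamma$ with $\eta(\gamma)\notin\Gamma$. By (W1), $\eta(\beta)\wedge\neg\eta(\beta+1)\in\Gamma$ for some $\beta$. By $(\mathtt{SUC})$, $t=\beta$ works.

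(b) Let $\eta(\alpha)=\widehat{\mathsf K}_A(\theta\wedge\alpha\le x)$. Then $\eta(0)\in\Gamma$ and $\eta(s+1)\notin\Gamma$. Again the variable given by (W1) works.

(c) Treat the registers $x$ one at a time. If $\theta\wedge x=\omega$ is realized, replace $\theta$ by it. Otherwise use (a) to replace $\theta$ by a realized formula $\theta\wedge x=t$. Any member of $\Omega$ containing the final formula lies in $S$.

(d) Let $i\in G$, and suppose $\theta\wedge\widehat{\mathsf K}_i\neg\theta$ is realized. By (c) it belongs to some $\Delta\in S$. Let $\xi$ be the conjunction of:

- equations in $\Delta$ naming the $i$-rigid registers;
- each $\mathsf K_H\chi'\in\Phi$ with $i\in H$, or its negation, whichever is in $\Delta$.

By S5, $(\mathtt{MON})$ and $(\mathtt{RIG})$, we have $\vdash\xi\to\mathsf K_i\xi$. So $\widehat{\mathsf K}_i(\xi\wedge\neg\theta)\in\Delta$, and $\xi\wedge\neg\theta$ is realized by $(\mathtt{MON})$. By (c) it belongs to some $\Delta'\in S$. But then $\Delta\sim_i\Delta'$, contrary to the closure of $[\theta]$.

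Hence $\theta\to\bigwedge_{i\in G}\mathsf K_i\theta$ belongs to every member of $\Omega$. By (c), so does $\theta\to\chi$. Both formulas then also belong to every member when prefixed by $\mathsf K_A$, and therefore when prefixed by $\mathsf K_G$. Now $(\mathtt{CIND})$ gives $\theta\to\mathsf K_G\chi$ in every member. ∎

**Lemma 4.8.** *If $\varphi_0$ is consistent, then Builder wins.*

*Proof.* Suppose not. By Fact 4.3, Refuter has a finite strategy graph. At each node he chooses a demand, and there is an outgoing edge for every legal reply.

A *placement* is a pair $(v,\Delta)$, where $v$ is a node, $\Delta\in S$, and $\Delta\cap\Phi$ is the type at $v$. Suppose the demand at $v$ is $\mathsf K_G\chi$, and $\Delta\sim_i\Delta'$ with $i\in G$ and $\Delta'\in S$. The pattern of this pair is a legal reply, so it determines an edge $v\to v'$. We call the placement $(v',\Delta')$ a *successor* of $(v,\Delta)$ along this edge. Every placement has a successor, since we may take $\Delta'=\Delta$.

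Call a set $Y$ of placements *good* if it is nonempty, closed under successors, and definable. The last condition means that for each node $v$ there is a formula $\theta_v$ with
$$\{\Delta\mid(v,\Delta)\in Y\}=[\theta_v].$$

The set of all placements is good. It is nonempty because $[\varphi_0]\ne\emptyset$ and Builder may open with the type of any member of $[\varphi_0]$. It is definable because each type is described by a conjunction of formulas from $\Phi$ and their negations. This is where comparisons between different formulas are needed.

Let $E_Y$ be the set of edges along which members of $Y$ have successors. Choose a good $Y$ for which $E_Y$ has least size.

The nodes occurring in $Y$ and the edges in $E_Y$ form a finite graph in which every node has an outgoing edge. Take a strongly connected component that no edge leaves. The restriction of $Y$ to it is good, so by minimality the component is the whole graph. Hence some infinite path uses only edges of $E_Y$ and uses each of them infinitely often. Refuter wins this path. There are two cases.

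*Case (R1).* All nodes occurring in $Y$ have the same demand $\mathsf K_G\chi$. Let $\theta=\bigvee_v\theta_v$. Since $Y$ is closed under successors, $[\theta]$ is closed under $\sim_i$ for all $i\in G$. It is nonempty, and its members contain $\chi$ but not $\mathsf K_G\chi$. This contradicts Lemma 4.7(d).

*Case (R2).* For some $r$, every edge in $E_Y$ keeps $r$ and some edge in $E_Y$ shrinks $r$. For each node $v$ occurring in $Y$, choose registers $x_v,y_v$ for the endpoints of its $r$th interval. Associate with $(v,\Delta)\in Y$ the interval $[\nu_\Delta(x_v),\nu_\Delta(y_v)]$ of $O$.

Apply Lemma 4.7(a) and (c) to each of the finitely many $\theta_v$. This shows that the associated intervals have a least right endpoint $u$, represented by a level term $s$. Next apply (b) and (c) to the realized formulas $\theta_v\wedge y_v=s$, on which $x_v$ is bounded by $s$. This shows that the intervals with right endpoint $u$ have a greatest left endpoint $l$, represented by a level term $t$.

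Let $Y'$ consist of the placements in $Y$ whose interval is $[l,u]$. It is nonempty, and it is defined by the formulas $\theta_v\wedge x_v=t\wedge y_v=s$.

A successor of a member of $Y'$ lies in $Y$. Its interval is contained in $[l,u]$, because the edge keeps $r$. By the choice of $u$ and then of $l$, that interval equals $[l,u]$. So $Y'$ is good, and no edge in $E_{Y'}$ shrinks $r$. Thus $E_{Y'}\subsetneq E_Y$, a contradiction. ∎

**Theorem 4.9 (Completeness).** *For every choice of $\Lambda$, a formula of $\mathcal L^+$ is valid iff it is provable in $\mathsf{SCI}$.*

*Proof.* One direction is Theorem 3.3. If $\varphi$ is not provable, then $\neg\varphi$ is consistent. Builder wins its game by Lemma 4.8, so $\neg\varphi$ is satisfiable by Lemma 4.5. ∎

The *closure problem* for $\Lambda$ asks, given a finite set $X$ and a formula $\psi$, whether $\psi\in\mathrm{Cl}(X)$.

**Theorem 4.10 (Decidability).** *If the closure problem for $\Lambda$ is decidable, so is satisfiability for $\mathcal L^+$. If the closure problem is in EXPTIME, $|I|\ge2$, and levels are written in unary, then satisfiability is EXPTIME-complete for both $\mathcal L$ and $\mathcal L^+$.*

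*Proof.* By Theorem 3.3 and Lemmas 4.5 and 4.8, $\varphi_0$ is satisfiable iff Builder wins. Every pattern can be realized over $\{0,\dots,2k\}$. So the game can be built by enumerating pairs of candidate states over that order. Only (P2) refers to $\Lambda$, and it is checked using the closure problem.

With unary levels, these queries have polynomial size, the game has exponential size, and the number of Rabin pairs is polynomial. Fact 4.3 gives the upper bounds.

Satisfiability for two-agent S5 with common knowledge is EXPTIME-hard [11]. Every epistemic model expands to a model by Lemma 2.4, so this lower bound carries over. ∎

The closure problem is in EXPTIME for the natural choices of $\Lambda$. If $\Lambda$ contains all tautologies, it is propositional entailment. Suppose instead that $\Lambda$ is empty, or consists of the instances of conjunction elimination as in [14, 15]. Then every member of $\mathrm{Cl}(X)$ lies in $\Lambda$ or is a subformula of a member of $X$, and the problem is solvable in polynomial time.

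The construction also shows that, for validity, a single premise of the basic $\omega$-rule is enough.

**Corollary 4.11.** *There is a polynomial $\pi$, independent of $\Lambda$, with the following property. If $\chi\to\mathsf U_G^\omega\psi$ has length $n$ with levels in unary, it is valid iff $\chi\to\mathsf U_G^N\psi$ is valid for $N=2^{2^{\pi(n)}}$.*

*Proof.* One direction is immediate. For the other, suppose $\chi\wedge\neg\mathsf U_G^\omega\psi$ is satisfiable. Then Builder wins its game, and by Fact 4.3 we may take $B\le2^{n^{O(1)}}$ in Lemma 4.5. At the root of the resulting model, $\chi$ holds and the degree of $G$ for $\psi$ is at most $k(2k)^{B+1}$. Choose $\pi$ so that $N$ exceeds this bound. ∎

## 5 Conclusion

Every law of graded, ideal and comparative understanding under common knowledge has a finite proof in $\mathsf{SCI}$. The calculus uses induction along epistemic paths and induction on levels. Its invariants may compare understanding of different formulas, and Theorem 3.1 shows that, with three agents, the standard principles are incomplete without such invariants. By Theorem 2.6, effective axiomatizability is lost once the language can say that one agent is at least two levels ahead of another.

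We leave open whether Theorem 3.1 holds for two agents, and whether some natural finitary calculus stays entirely within $\mathcal L$. The proof of Lemma 4.8 makes no use of explanations. It would be worth seeing whether it also yields axiomatizations of the temporal and description logics over the integers in [5, 6, 12].
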